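# ROC surface estimation from verified subjects alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections of the Receiver Operating Characteristic (ROC) surface for verification bias use the test results of the unverified subjects. We ask what can be done when those subjects were never recorded. We work in the semiparametric trinormal model, where the transformation is unknown, and let the verification probability be an unknown function of the test result.

Suppose that this probability is positive everywhere, or that the parameter lies outside an explicit degenerate set. We show that known class prevalences then determine the ROC surface from the verified subjects up to at most two possibilities, and that two can occur. At most one of them has a middle class less variable than the mixture of the outer classes with the same mean. Under this last condition, and outside the degenerate set, we construct a rank-based estimator that is $\sqrt n$-consistent, asymptotically normal and semiparametrically efficient. It needs no smoothness, monotonicity or positivity of the verification probability.

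Both the third class and the prevalences matter. With two classes, the verified subjects cannot rule out an almost worthless test. Without the prevalences, and with class variances not all equal, no locally uniform rate is faster than $(\log n)^{-1/2}$, even if the verification probability is nondecreasing and bounded away from zero.

**Key words**: ROC surface; Verification bias; Trinormal model; Identifiability; Semiparametric efficiency.

## 1 Introduction

The ROC surface describes how well a continuous diagnostic test separates three ordered classes (Scurfield, 1996). Let $F_0,F_1,F_2$ be the distribution functions of the test result in the three classes. Two cut-off points $c_1<c_2$ give the true class fractions
$$F_0(c_1),\qquad F_1(c_2)-F_1(c_1),\qquad 1-F_2(c_2),$$
and these trace out the surface as the cut-off points vary. The volume under the surface (VUS) is the probability that three independent subjects, one from each class, are ranked correctly (Mossman, 1999).

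Often only some subjects have their class verified by a gold standard, and they are chosen by looking at the test result. Begg and Greenes (1983) and Alonzo and Pepe (2005) corrected the resulting bias for two classes. To Duc et al. (2016) and Zhang and Alonzo (2016) gave imputation and weighting corrections for three classes. To Duc et al. (2019) and Hu et al. (2024) allow nonignorable verification under parametric models.

Zhu and Ghosal (2018), extending Gu et al. (2014), assume that an unknown increasing transformation makes the three classes normal. They base a posterior distribution on the ranks and the observed labels. Their method does not ask the user to specify the verification probability.

All these methods need the test results, or at least the ranks, of the unverified subjects. A pathology archive or a surgical series has neither. It lists the test result and the diagnosis of those who were referred, and it does not even say how many were not. The prevalences of the classes, on the other hand, may be known from other sources. For a binary test, the prevalence and the two predictive values give the sensitivity and specificity by Bayes' rule, provided the predictive values are informative. For a continuous test, a few prevalences must compensate for the loss of a whole distribution.

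In this paper we show that they can do so in the trinormal model. The two log odds of class membership are unaffected by verification, and as the test result varies they generically move along a parabola. The parabola determines the model up to a two-parameter Gaussian tilt (Theorem 2.1). Three prevalences supply two equations for the tilt. The main point is a global count: these nonlinear equations have at most two admissible solutions, which are told apart by a simple variance inequality (Theorem 2.4). Fitting the parabola then gives an efficient estimator (Theorem 2.6). We know of no earlier identification or estimation result for the ROC surface from such data with an unknown verification function.

Several ingredients have precedents. Metz and Pan (1999) used the quadratic form of the normal log likelihood ratio, and Edwards and Metz (2012) studied the curve traced by the two likelihood ratios of three normal classes. Sampling with an unknown monotone selection function was studied by Sun and Woodroofe (1997). The use of monotonicity in Theorem 2.1 is identification at infinity, as in Chamberlain (1986). Our estimator borrows the gradient weighting of conic fits from Sampson (1982), and a bias correction of the kind used for panel data by Hahn and Newey (2004).

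Section 2 gives the methodology, first without and then with known prevalences, followed by the asymptotic results. Section 3 contains examples. The proofs are in the appendix.

## 2 Methodology

### 2.1 Case without known prevalences

#### 2.1.1 Notation

Let $D\in\{0,1,2\}$ be the class, with prevalences $\lambda_d=\mathrm P(D=d)>0$. Let $S$ be the test result, which ranges over an open interval. Trinormality means that, for an unknown increasing bijection $H$ from this interval onto $\mathbb R$, the variable $Q=H(S)$ satisfies
$$Q\mid D=d\ \sim\ \mathrm N(\mu_d,\sigma_d^2),\qquad \mu_0<\mu_1=0<\mu_2,\quad \sigma_1=1 .$$
We write $\phi_d$ and $\mathrm E_d$ for the density and expectation of $Q$ in class $d$, and put $\tau_d=\sigma_d^{-2}$ and $\eta_d=\mu_d\tau_d$. The ROC surface is determined by $\theta=(\mu_0,\sigma_0,\mu_2,\sigma_2)$. In particular,
$$\mathrm{VUS}(\theta)=\int\Phi\Big(\frac{q-\mu_0}{\sigma_0}\Big)\Phi\Big(\frac{\mu_2-q}{\sigma_2}\Big)\phi_1(q)\,dq .$$

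Let $[x,y]$ be the determinant of the matrix with rows $(1,x_d,y_d)$, $d=0,1,2$. Define
$$\begin{aligned}
\Delta&=[\mu,\sigma^2]=\mu_2(\sigma_0^2-1)-\mu_0(\sigma_2^2-1),\\
W&=[\mu,\mu^2]=(\mu_1-\mu_0)(\mu_2-\mu_1)(\mu_2-\mu_0),\\
J&=[\mu,\mu^2+\sigma^2]=\Delta+W .
\end{aligned}$$
An increasing affine change of $Q$ preserves the signs of these determinants. Since $W>0$, the inequality $\Delta\ge0$ implies $J>0$.

The sign of $J$ has a direct meaning. If $\sigma_{\rm mix}^2$ is the variance of the mixture of classes 0 and 2 that has mean $\mu_1$, then
$$J=(\mu_2-\mu_0)(\sigma_{\rm mix}^2-\sigma_1^2).$$
Thus $J>0$ says that the middle class is less variable than this mixture.

#### 2.1.2 Model

Given $(Q,D)$, a subject is verified with probability $g(Q)$. Here $g:\mathbb R\to[0,1]$ is any measurable function that is not zero almost everywhere. We observe $n$ independent copies of $(S,D)$ from its conditional law $P=P_{\theta,\lambda,H,g}$ given verification, and nothing else.

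Under $P$, the density of $(Q,D)$ is proportional to $g(q)\lambda_d\phi_d(q)$. Hence the class probabilities given $Q=q$ are
$$p_d(q)=\frac{\lambda_d\phi_d(q)}{\sum_e\lambda_e\phi_e(q)},$$
whatever $g$ is. For $p\in(0,\infty)^3$ let $L(p)=(\log(p_0/p_1),\log(p_2/p_1))^T$. The log odds $\ell(q)=(\ell_0(q),\ell_2(q))^T=L(p(q))$ satisfy
$$\ell(q)=c+M\binom{q}{q^2},\qquad 
M=\begin{pmatrix}\eta_0&(1-\tau_0)/2\\ \eta_2&(1-\tau_2)/2\end{pmatrix},\qquad 
\det M=-\frac{\tau_0\tau_2}{2}\Delta, \tag{1}$$
where $c_d=\log\{\lambda_d/(\lambda_1\sigma_d)\}-\mu_d\eta_d/2$ for $d=0,2$.

When $\Delta\ne0$, the curve $\ell(\mathbb R)$ is a parabola. Its equation is $\Gamma_\theta(x)=0$, where
$$\Gamma_\theta(x)=\chi_2(x)-\chi_1(x)^2,\qquad (\chi_1(x),\chi_2(x))^T=M^{-1}(x-c). \tag{2}$$
The degenerate set mentioned in the abstract is $\{\Delta=0\}$.

#### 2.1.3 Identification

For $s\in\mathbb R$ and $t>-\min_d\tau_d$, put
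$$\psi_d(s,t)=\log \mathrm E_d\,e^{sQ-tQ^2/2}.$$
Multiplying $\phi_d(q)$ by $e^{sq-tq^2/2}$ gives $e^{\psi_d}$ times the normal density with mean and variance
$$m_d=\frac{\eta_d+s}{\tau_d+t},\qquad v_d=\frac1{\tau_d+t}.$$
Suppose $m_0<m_1<m_2$. Give these three distributions prevalences proportional to $\lambda_de^{\psi_d}$, and standardize the middle one to $\mathrm N(0,1)$ by an increasing affine map. We call the resulting pair $(\theta^*,\lambda^*)$ the *tilt* of $(\theta,\lambda)$ by $(s,t)$.

**Theorem 2.1.**

(i) *Suppose that $\Delta(\theta)\neq0$ or that $g>0$ almost everywhere. If $P_{\theta,\lambda,H,g}=P_{\theta^*,\lambda^*,H^*,g^*}$, then $(\theta^*,\lambda^*)$ is a tilt of $(\theta,\lambda)$. If in addition $g$ and $g^*$ are nondecreasing, then $(\theta^*,\lambda^*)=(\theta,\lambda)$.*

(ii) *Conversely, let $(\theta^*,\lambda^*)$ be the tilt of $(\theta,\lambda)$ by $(s,t)$. For any $H$ and $g$, suitable $H^*$ and $g^*$ make the two laws arbitrarily close in total variation. They can be made equal if $g(q)e^{-sq+tq^2/2}$ is bounded.*

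Monotonicity of $g$, which Zhu and Ghosal assume, therefore restores identification. However, it acts only in the extreme tail, and it is of little practical help.

**Proposition 2.2.** *Suppose that $\sigma_0,\sigma_1,\sigma_2$ are not all equal, and that $g$ is nondecreasing with $g\ge g_0>0$. Then there are models $P_n=P_{\theta_n,\lambda_n,H_n,g_n}$, with $g_n$ nondecreasing and $g_n\ge g_0/2$, such that*
$$|\theta_n-\theta|\asymp(\log n)^{-1/2},\qquad \|P_n^{\otimes n}-P^{\otimes n}\|_{\rm TV}\to0 .$$

In particular, no estimator has error $o_P((\log n)^{-1/2})$ under both $P$ and $P_n$.

### 2.2 Case with known prevalences

#### 2.2.1 Lemmas

From now on $\lambda$ is known. A tilt preserves $\lambda$ exactly when $\psi_0=\psi_1=\psi_2$. The next lemma is the central step of the paper.

**Lemma 2.3.** *For every $\theta$, at most one pair $(s,t)\neq(0,0)$ satisfies*
$$\psi_0=\psi_1=\psi_2,\qquad m_0<m_1<m_2 .$$
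*If there is one, then $\Delta<0$ both before and after the tilt, and $J$ has strictly opposite signs before and after.*

#### 2.2.2 Identification

**Theorem 2.4.** *Suppose that $\Delta(\theta)\ne0$ or that $g>0$ almost everywhere. Then there is at most one $\theta^*\neq\theta$ such that*
$$P_{\theta^*,\lambda,H^*,g^*}=P_{\theta,\lambda,H,g}\quad\text{for some }H^*,g^*.$$
*If it exists, then $\Delta(\theta)<0$ and $J(\theta)J(\theta^*)<0$. Thus $\theta$ is identified if $\Delta(\theta)\geq0$, and in any case it is identified once the sign of $J$ is given.*

*The bound is attained. For all $\theta$ in a nonempty open set, such a $\theta^*$ exists whenever $g$ vanishes outside a bounded interval.*

With two classes there is only one equation for the two parameters of the tilt, and the conclusion fails badly.

**Proposition 2.5.** *Consider the binormal model obtained by deleting class 1, with any prevalences, $H$ and $g$. For every $n$ and $\delta>0$ there is a binormal model with the same prevalences, and with some transformation and verification function, that has both of the following properties:*

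- *its area under the ROC curve is less than $1/2+\delta$;*
- *its law of $n$ verified subjects is within $\delta$ of the given one in total variation.*

#### 2.2.3 Estimator

Sort the subjects by $S$. Divide them into $B=\lfloor n/b\rfloor$ consecutive blocks of size $b=\lfloor n^{2/5}\rfloor$, and drop the remainder. Let $\hat p_j\in\mathbb R^3$ be the vector of class proportions in block $j$. With $\Sigma(p)=\operatorname{diag}(p)-pp^T$, define the bias-corrected block average of a smooth function $f$ by
$$\mathbb B_nf=\frac1B\sum_{j=1}^B\Big[f(\hat p_j)-\frac1{2b}\operatorname{tr}\{\nabla^2f(\hat p_j)\Sigma(\hat p_j)\}\Big].$$
We apply it entrywise to vectors and matrices.

To keep the logarithms bounded, fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $\omega(p)=\prod_d\zeta(p_d\log n)$. A product containing $\omega$ is read as zero where $\omega=0$.

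We also regard $\Gamma_\theta$ as a function of $p$ through $x=L(p)$, and set
$$\dot\Gamma_\theta=\frac{\partial\Gamma_\theta}{\partial\theta},\qquad 
\gamma_d=\frac{\partial\Gamma_\theta}{\partial p_d},\qquad 
\rho_\theta=\sum_dp_d\gamma_d^2 .$$
Let $z(p)\in\mathbb R^6$ list the monomials of degree at most two in $L(p)$. Let $k(\theta)$ be the coefficient vector of $\Gamma_\theta$ in these monomials, scaled to unit length. The estimator is computed as follows.

1. *Find the direction in which the parabola turns.* Let $\hat\epsilon$ be the sign of
$$-\sum_{i<j<l}\omega(\hat p_i)\omega(\hat p_j)\omega(\hat p_l)\det\{L(\hat p_j)-L(\hat p_i),\,L(\hat p_l)-L(\hat p_i)\}.$$

2. *Fit the parabola.* Put $\hat G=\mathbb B_n(\omega zz^T)$. Let $\tilde\theta$ minimize $|\hat Gk(\cdot)|$, to within $1/n$, over the set $\{J>0,\ \operatorname{sign}\Delta=\hat\epsilon\}$.

3. *Take one Newton step.* Put
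$$\hat I=\mathbb B_n\big(\omega\dot\Gamma_{\tilde\theta}\dot\Gamma_{\tilde\theta}^T/\rho_{\tilde\theta}\big),\qquad
\hat\theta=\tilde\theta-\hat I^{-1}\,\mathbb B_n\big(\omega\dot\Gamma_{\tilde\theta}\Gamma_{\tilde\theta}/\rho_{\tilde\theta}\big).$$

If a step is undefined, $\hat\theta$ may be chosen arbitrarily. The estimator depends on the data only through the sequence of labels in rank order.

### 2.3 Asymptotic distribution of the estimator

Evaluating all functions at $p(Q)$, define
$$U=-\dot\Gamma_\theta\,\gamma_D/\rho_\theta,\qquad I=\mathrm E_P\big(\dot\Gamma_\theta\dot\Gamma_\theta^T/\rho_\theta\big).$$

**Theorem 2.6.** *Let $\lambda$ be known, and suppose that $\Delta(\theta)\neq0$ and $J(\theta)>0$. Then, for every $H$ and $g$, the matrix $I$ is finite and positive definite, $\hat I\to I$ in probability, and*
$$\sqrt n(\hat\theta-\theta)=I^{-1}\frac1{\sqrt n}\sum_{i=1}^nU_i+o_P(1)\ \rightsquigarrow\ \mathrm N(0,I^{-1}).$$
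*Moreover, $U$ is the efficient score for $\theta$ in the model with $H$ and $g$ unknown, so $\hat\theta$ is asymptotically efficient. The same holds when $J(\theta)<0$, if $J>0$ is replaced by $J<0$ in Step 2.*

By the delta method, $\mathrm{VUS}(\hat\theta)$ is efficient and asymptotically normal, and $\hat I$ gives Wald intervals for the VUS.

**Remark.** The theorem covers deterministic referral rules, such as verifying exactly those above a fixed cut-off. When $\Delta>0$ the condition on $J$ holds automatically. When $\Delta<0$ the user must supply the sign of $J$, and Theorem 2.4 shows that this cannot in general be avoided.

The condition $\Delta\ne0$ cannot be dropped either. It fails when the variances are equal, and in that case the rate is again at best logarithmic.

**Proposition 2.7.** *Suppose that $\sigma_0=\sigma_2=1$. For any $H$ and $g$ there are models $P_n=P_{\theta_n,\lambda,H_n,g_n}$, with the same prevalences and with $g_n$ of bounded support, such that*
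$$|\theta_n-\theta|\asymp(\log n)^{-1/2},\qquad \|P_n^{\otimes n}-P^{\otimes n}\|_{\rm TV}\to0 .$$

We make no claim about the rate at the other points of $\{\Delta J=0\}$.

## 3 Examples

### 3.1 Two surfaces with the same verified data

Let $\mu^2=4\log2$ with $\mu>0$. Before standardization, take the classes to be
$$\mathrm N(-\mu,1),\qquad \mathrm N(0,7),\qquad \mathrm N(\mu,1).$$
In each class, $\mathrm E_d\,e^{-Q^2/2}=8^{-1/2}$. The tilt by $(0,1)$ therefore preserves any prevalences. It gives
$$\mathrm N(-\mu/2,1/2),\qquad \mathrm N(0,7/8),\qquad \mathrm N(\mu/2,1/2).$$
The first model has $J<0$, because $1+4\log2<7$. The second has $J>0$, because $1/2+\log2>7/8$. Their volumes are about $0.44$ and $0.53$.

### 3.2 The settings of Zhu and Ghosal

The table gives $\Delta$ and $J$ for the two trinormal simulation settings of Zhu and Ghosal (2018), and for their full-data estimates for two ovarian cancer markers.

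| Setting | $(\mu_0,\sigma_0,\mu_2,\sigma_2)$ | $\Delta$ | $J$ |
|---|---|---|---|
| First simulation | $(-1.8,\,1.5,\,2,\,2)$ | $7.90$ | $21.58$ |
| Second simulation | $(-2.3,\,1,\,2,\,1)$ | $0$ | $19.78$ |
| CA125 | $(-1.22,\,0.87,\,0.88,\,1.22)$ | $0.37$ | $2.64$ |
| CA153 | $(-0.30,\,0.74,\,0.90,\,1.10)$ | $-0.35$ | $-0.02$ |

In the first and third rows, the verified subjects and the prevalences determine the surface uniquely, and Theorem 2.6 applies. The second row is covered by Proposition 2.7. The fourth row lies very near $J=0$, so both exceptional sets are relevant in practice.

Our results are asymptotic, and they treat trinormality and the prevalences as exact. We have not studied finite-sample performance.

## 4 Appendix

**Proof of Theorem 2.1.** (i) Put $T=H^*\circ H^{-1}$, an increasing homeomorphism of $\mathbb R$. The two conditional laws of $D$ given $S$ agree. Hence the closed set
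$$E=\{q:\ell(q)=\ell^*(T(q))\}$$
contains almost all of $\{g>0\}$. We first find an increasing affine map $T_0$ such that $T=T_0$ on $E$ and $\ell=\ell^*\circ T_0$ on $\mathbb R$.

Suppose $\Delta\neq0$. The polynomial $\Gamma_\theta(\ell^*(u))$ vanishes on the infinite set $T(E)$, so
$$\chi_2(\ell^*(u))=\chi_1(\ell^*(u))^2\quad\text{for all }u.$$
The left side has degree at most two. Therefore $\chi_1(\ell^*(u))=\alpha u+\beta$ for some constants, and
$$\ell^*(u)=\ell(\alpha u+\beta). \tag{3}$$
On $E$ we have $q=\chi_1(\ell(q))=\alpha T(q)+\beta$. Thus $\alpha>0$, and we take $T_0(q)=(q-\beta)/\alpha$.

Suppose instead that $g>0$ almost everywhere, so that $E=\mathbb R$. The components $\ell_2$ and $\ell_2^*$ are nonconstant polynomials of degree at most two. If one is monotone, so is the other. Both are then linear, and $T$ is affine. Otherwise both have the same extreme value, attained at points $q_0$ and $T(q_0)$ respectively. Then $(T(q)-T(q_0))^2$ is proportional to $(q-q_0)^2$, and again $T$ is affine because it is increasing.

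Let $\tilde\phi_d$ be the normal density obtained by pulling $\phi_d^*$ back through $T_0$. Since $\ell=\ell^*\circ T_0$, the ratio $\lambda_d^*\tilde\phi_d/(\lambda_d\phi_d)$ does not depend on $d$. It is a multiple of $e^{sq-tq^2/2}$ for some $(s,t)$, so $(\theta^*,\lambda^*)$ is a tilt.

If $g$ is nondecreasing, then $E$ contains an upper half-line. Almost everywhere on this half-line, equality of the laws gives
$$g^*(T_0(q))\,e^{sq-tq^2/2}=Cg(q)$$
for a constant $C>0$. If $g^*$ is also nondecreasing, both functions have limits in $(0,1]$ at $+\infty$. This forces $s=t=0$.

(ii) Let $T_0$ be the map that standardizes the tilted model, and put $H^*=T_0\circ H$. Take $g^*(T_0(q))$ to be a small multiple of
$$g(q)\,e^{-sq+tq^2/2}\,\mathbf 1(|q|\le r).$$
The resulting law is $P$ conditioned on $|Q|\le r$, which tends to $P$ as $r\to\infty$. In the bounded case the indicator can be omitted. $\square$

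**Proof of Proposition 2.2.** Let $r=C\sqrt{\log n}$, and tilt by $(s,0)$ with $s=-(\log2)/(2r)$. After standardization the means are $\mu_d+s(\sigma_d^2-1)$ and the variances are unchanged. Thus $|\theta_n-\theta|\asymp1/r$.

On the original $q$ scale, use the verification function $g(q)e^{|s|(\bar q-r)}$, where $\bar q$ is $q$ clipped to $[-r,r]$. It is nondecreasing and takes values in $[g_0/2,1]$. The densities of the two verified laws are proportional on $|q|\le r$. For large $C$, both laws give the complement probability $o(1/n)$. Hence $\|P_n-P\|_{\rm TV}=o(1/n)$. $\square$

**Proof of Lemma 2.3.** In this proof $\Delta$, $W$ and $J$ are computed from the tilted means $m_d$ and variances $v_d$. The means need not be in increasing order.

Multiplying row $d$ of $[m,v]$ by $\tau_d+t$ gives the rows $(\tau_d+t,\eta_d+s,1)$. Their determinant is free of $(s,t)$, so the sign of $\Delta$ is the same for all tilts. We also have
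$$\begin{gathered}
\psi_d=\frac{(\eta_d+s)^2}{2(\tau_d+t)}-\frac12\log(\tau_d+t)+\text{const}_d,\\
\partial_s\psi_d=m_d,\qquad \partial_t\psi_d=-\frac{m_d^2+v_d}2 .
\end{gathered} \tag{4}$$

*Step 1. The set $\{\psi_0=\psi_2,\ m_0<m_2\}$ is the graph of a smooth function $s(t)$ on an open interval containing $[0,\infty)$.*

If $\tau_0=\tau_2$, then $\psi_2-\psi_0$ is linear in $s$ with slope $(\eta_2-\eta_0)/(\tau_0+t)>0$, and the claim follows.

If $\tau_0\ne\tau_2$, complete the square in $s$. By (4), the equation $\psi_0=\psi_2$ is equivalent to
$$(m_2-m_0)^2=(v_2-v_0)\{\kappa-\log(v_2/v_0)\} \tag{5}$$
for a constant $\kappa$. The right side depends only on $t$ and is positive at $t=0$. The factor $v_2-v_0$ has a fixed sign, and $v_2/v_0$ moves monotonically towards 1 as $t$ increases. Hence the right side is positive exactly on an open interval containing $[0,\infty)$. Since $m_2-m_0$ is affine in $s$ with slope $v_2-v_0\ne0$, its positive value in (5) determines $s(t)$.

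*Step 2. The remaining equation.*

Differentiating $\psi_0=\psi_2$ along the graph gives
$$s'(t)=\frac{(m_2^2+v_2)-(m_0^2+v_0)}{2(m_2-m_0)} .$$
Put $f(t)=(\psi_1-\psi_0)(s(t),t)$. The pairs to be counted correspond to zeros of $f$, and $f(0)=0$. By (4),
$$f'(t)=\frac{J}{2(m_2-m_0)} . \tag{6}$$

*Step 3. The function $f$ has at most one critical point, and $f''\neq0$ there.*

Let $t_*$ be a critical point, and fix $\beta=s'(t_*)$. Let $x_d$ and $y_d$ be the expectations of $Q-\beta$ and $(Q-\beta)^2$ in tilted class $d$. Column operations give $J=[x,y]$ for all $t$. At $t_*$, the choice of $\beta$ gives $y_0=y_2$. The equation $J=0$ then gives $y_0=y_1=y_2=:\bar y$.

Along the graph, the derivative at $t_*$ of the logarithm of the tilting factor is $-(q-\beta)^2/2$ plus a constant. Therefore
$$y_d'=-\tfrac12\operatorname{Var}_d\{(Q-\beta)^2\}=-(v_d^2+2x_d^2v_d)=x_d^4-\bar y^2 ,$$
where the variance is taken in the tilted class. The determinant $[x',y]$ vanishes at $t_*$, because its last column is constant. Hence
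$$J'=[x,x^4]=\frac W2\Big\{\Big(\sum_dx_d\Big)^2+\sum_dx_d^2\Big\}.$$
The expression in braces is positive, since $x_0\ne x_2$. Also $W=-\Delta$ at $t_*$, since $J=0$ there.

If $\Delta\neq0$, it follows from (6) that $f''$ has the sign of $-\Delta$ at every critical point. This sign is fixed, so there is at most one critical point.

If $\Delta=0$, a critical point would have $W=0$, so $m_1$ would equal $m_0$ or $m_2$. Since $[m,v]=0$ and $m_0\neq m_2$, the corresponding variances would also be equal. Two tilted classes would then coincide, which is impossible because the original classes are distinct. So in this case there is no critical point.

*Conclusion.* By Rolle's theorem, $f$ has at most two zeros. If it has two, the critical point lies strictly between them, so by (6) $J$ has strictly opposite signs at the two zeros. If the means are in increasing order at both, then $W>0$ at both. The zero with $J<0$ therefore has $\Delta=J-W<0$, and the sign of $\Delta$ is the same for all tilts. $\square$

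**Proof of Theorem 2.4.** The first part follows from Theorem 2.1(i) and Lemma 2.3.

For the second part, take the example of Section 3.1. By (4), the Jacobian determinant of $(\psi_0-\psi_1,\psi_2-\psi_1)$ with respect to $(s,t)$ is $\pm J/2$, evaluated at the tilted model. It is nonzero at $(0,1)$. By the implicit function theorem, every nearby $\theta$ also has a tilt that preserves the prevalences and the order of the means, and that reverses the sign of $J$. Theorem 2.1(ii) now applies. $\square$

**Proof of Proposition 2.5.** Step 1 of the proof of Lemma 2.3 involves only classes 0 and 2. It gives a prevalence-preserving tilt for every $t\ge0$. As $t\to\infty$, we have $(m_2-m_0)^2/v_0\to0$. This follows from (5) when $\tau_0\neq\tau_2$, and otherwise the ratio equals $(\eta_2-\eta_0)^2/(\tau_0+t)$. Thus the area
$$\Phi\{(m_2-m_0)/\sqrt{v_0+v_2}\}$$
tends to $1/2$. Fix a large $t$, and apply the construction in the proof of Theorem 2.1(ii) with $P(|Q|>r)<\delta/n$. $\square$

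The proof of Theorem 2.6 uses two more lemmas.

**Lemma 4.1.** *Suppose $\Delta J\neq0$. If $h\in\mathbb R^4$ satisfies $h^T\dot\Gamma_\theta(\ell(q))=0$ for infinitely many $q$, then $h=0$.*

**Proof.** The expression is a polynomial in $q$, so it vanishes identically. Let $\dot\ell$ be the derivative of $\ell$ in the direction $h$, and write $M^{-1}\dot\ell=(a,a_2)^T$. Both entries are polynomials of degree at most two. Differentiating $\Gamma_\theta(\ell(q))=0$ in the direction $h$ gives $a_2=2qa$. Hence $a$ is affine and $\dot\ell=a\,\partial_q\ell$.

Put
$$u_d=h^T\partial_\theta\log\phi_d,\qquad w_d=(a\phi_d)'/\phi_d .$$
These are polynomials of degree at most two, with $\mathrm E_du_d=\mathrm E_dw_d=0$ and $u_1=0$. Since $\lambda$ is fixed, the identity $\dot\ell=a\,\partial_q\ell$ says that $u_d-u_1=w_d-w_1$. Thus $R=u_d-w_d$ does not depend on $d$, and $\mathrm E_dR=0$ for $d=0,1,2$.

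This is a linear system for the three coefficients of $R$, and its determinant is $J$. So $R=0$. Then $w_1=0$, so $a\phi_1$ is constant and $a=0$. It follows that $u_0=u_2=0$, and hence $h=0$. $\square$

**Lemma 4.2.** *Suppose that $f$, which may depend on $n$, and its derivatives up to order three are bounded by $A$ on the probability simplex. Let $e_d$ be the $d$th unit vector. Then*
$$\mathbb B_nf=\frac1n\sum_{i=1}^n\big[f(p(Q_i))+\nabla f(p(Q_i))^T\{e_{D_i}-p(Q_i)\}\big]+O_P(An^{-3/5}). \tag{7}$$
*In particular, $\mathbb B_nf=\mathrm E_Pf(p(Q))+O_P(An^{-1/2})$. Moreover, the average distance between $p(Q_i)$ and the vector $\hat p_j$ of the block containing subject $i$ is $O_P(n^{-1/5})$.*

**Proof.** With $\ell_1=0$, we have
$$p_d'=\sum_ep_dp_e(\ell_d-\ell_e)',\qquad p_dp_e\le e^{-|\ell_d-\ell_e|}.$$
Each difference $\ell_d-\ell_e$ has at most two monotone pieces. Hence $q\mapsto p(q)$ has finite total variation.

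Condition on $Q_1,\dots,Q_n$, which makes the labels independent. Let $\bar p_j$ be the mean, and $o_j$ the diameter, of the points $p(Q_i)$ in block $j$. The blocks are consecutive, so $\sum_jo_j\le C$. The errors $\varepsilon_j=\hat p_j-\bar p_j$ are independent and centred, with
$$\operatorname{Cov}(\varepsilon_j)=\frac{\Sigma(\bar p_j)+O(o_j)}b,\qquad \mathrm E|\varepsilon_j|^4\le \frac C{b^2}.$$
This proves the last assertion.

Expand $f(\hat p_j)$ to second order about $\bar p_j$. After averaging over the blocks, the errors have the following orders in conditional $L^1$.

- The Taylor remainder is $O(Ab^{-3/2})$. So is the error from replacing $\hat p_j$ by $\bar p_j$ in the correction term.
- Replacing $f(\bar p_j)$ by the block mean of $f(p(Q_i))$ costs $O(A/B)$.
- Replacing $\nabla f(\bar p_j)$ by $\nabla f(p(Q_i))$ in the linear term gives a centred error of variance $O(A^2b/n^2)$.
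- The mean of the quadratic term cancels the correction term up to $O(A/(bB))$. Its standard deviation is $O(A/(b\sqrt B))$.
- The dropped subjects contribute $O(Ab/n)$.

All of these errors are $O(An^{-3/5})$, which proves (7). The second assertion follows from Chebyshev's inequality. $\square$

**Proof of Theorem 2.6.** We treat $J>0$; the other case is identical. Write $A_n$ for a power of $\log n$, which may change from line to line.

For $d=0,2$, the numbers $p_d\gamma_d$ are the entries of $\nabla_x\Gamma_\theta=M^{-T}(-2\chi_1,1)^T$. Hence $\rho_\theta\ge\|M\|^{-2}$ on the open simplex. It follows that all the functions to which $\mathbb B_n$ is applied below, and their derivatives of any fixed order in $p$ and $\theta$, are bounded by $A_n$. This holds uniformly over a neighbourhood of the true parameter.

Under $P$, the density of $Q$ is at most a constant times a normal mixture, so $Q$ has all moments. Since $\dot\Gamma_\theta(\ell(Q))$ is a polynomial in $Q$, the matrix $I$ is finite. It is positive definite by Lemma 4.1. Finally, $\sum_dp_d\gamma_d=0$, because $L$ is homogeneous of degree zero. Therefore $\mathrm E(U\mid Q)=0$ and $\mathrm E\,UU^T=I$.

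*Step 1. The sign.* The kernel defining $\hat\epsilon$ is bounded and Lipschitz, with constants $A_n$. By the last assertion of Lemma 4.2, $B^{-3}$ times the sum defining $\hat\epsilon$ equals
$$-\frac{\det M}{n^3}\sum_{Q_i<Q_j<Q_l}\omega_i\omega_j\omega_l\,(Q_j-Q_i)(Q_l-Q_j)(Q_l-Q_i)+O_P(A_nn^{-1/5}),$$
where $\omega_i=\omega(p(Q_i))$. All terms of this sum are nonnegative.

Choose three disjoint compact intervals, each of positive probability for $Q$. On them $\omega_i=1$ for large $n$. By the law of large numbers, the triples with one point in each interval keep the normalized sum bounded away from zero. By (1), $\hat\epsilon=\operatorname{sign}\Delta$ with probability tending to one.

*Step 2. The preliminary estimator.* Put $G_n=\mathrm E_P(\omega zz^T)$. Then $G_nk(\theta)=0$, and Lemma 4.2 gives
$$\hat G-G_n=O_P(A_nn^{-1/2}).$$
By dominated convergence, $G_n\to G=\mathrm E_P(zz^T)$. A quadratic polynomial that vanishes at infinitely many points of the parabola is a multiple of $\Gamma_\theta$, as is clear in the coordinates $(\chi_1,\chi_2)$. Thus $G$ has rank five.

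On the event that $\hat\epsilon$ is correct,
$$|\hat Gk(\tilde\theta)|\le|\hat Gk(\theta)|+1/n .$$
It follows that the lines spanned by $k(\tilde\theta)$ and $k(\theta)$ are within $O_P(A_nn^{-1/2})$ of each other.

Now consider the map that sends a parameter to the line spanned by its vector $k$. Take its domain to be the open set on which $J>0$ and $\Delta$ has the true sign. Its values lie in the set $\mathcal Q$ of conics whose quadratic part has rank one. This set is a smooth four-dimensional submanifold of five-dimensional projective space.

The map is an immersion. Indeed, if its derivative in a direction $h$ is zero, then $h^T\dot\Gamma$ is a multiple of $\Gamma$, and Lemma 4.1 gives $h=0$.

The map is also injective. If two parameters have the same parabola, the argument leading to (3) applies and gives $\det M^*=\alpha^3\det M$. The two determinants have the same sign, so $\alpha>0$. As in the proof of Theorem 2.1, the two parameters are then related by a tilt, which preserves $\lambda$. Both have $J>0$, so they are equal by Lemma 2.3.

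The map is therefore a diffeomorphism onto an open subset of $\mathcal Q$. Consequently,
$$\tilde\theta-\theta=O_P(A_nn^{-1/2}). \tag{8}$$

*Step 3. The Newton step.* By (8) and Lemma 4.2,
$$\hat I=\mathrm E_P(\omega\dot\Gamma_\theta\dot\Gamma_\theta^T/\rho_\theta)+O_P(A_nn^{-1/2}),$$
which converges to $I$ in probability.

Put $\Psi_\theta=\omega\dot\Gamma_\theta\Gamma_\theta/\rho_\theta$. Its derivative in $\theta$ is $\omega\dot\Gamma_\theta\dot\Gamma_\theta^T/\rho_\theta$ plus a term with the factor $\Gamma_\theta$. That term vanishes at every $p(q)$, so its block average is $O_P(A_nn^{-1/2})$. A Taylor expansion in $\theta$ and (8) now give
$$\mathbb B_n\Psi_{\tilde\theta}=\mathbb B_n\Psi_\theta+\hat I(\tilde\theta-\theta)+O_P(A_n/n).$$
Hence
$$\hat\theta-\theta=-\hat I^{-1}\mathbb B_n\Psi_\theta+O_P(A_n/n).$$

Apply (7) to $\Psi_\theta$, using $\Gamma_\theta(p(q))=0$ and $\sum_dp_d\gamma_d=0$. This gives
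$$\mathbb B_n\Psi_\theta=-\frac1n\sum_i\omega_iU_i+O_P(A_nn^{-3/5}).$$
The sum $n^{-1/2}\sum_i(1-\omega_i)U_i$ is centred, and its variance tends to zero by dominated convergence. This proves the stated expansion.

*Step 4. Efficiency.* Let $a$ be smooth with compact support, and let $\xi$ be bounded and measurable. Consider the path indexed by $\delta$ with parameter $\theta+\delta h$, transformation $H+\delta\,a\circ H$, and verification probability $g(Q)\{1+\delta\xi(Q)\}/2$, where $Q=H(S)$.

On the $q$ scale, the square root of the density is smooth in $\delta$. The scores are bounded by a polynomial in $q$, and the tails are normal, uniformly for small $\delta$. Hence the path is differentiable in quadratic mean. Its score at zero is, up to centring,
$$h^T\partial_\theta\log\phi_D(Q)+\frac{(a\phi_D)'}{\phi_D}(Q)+\xi(Q).$$
The middle term is $a(Q)\,\partial_q\log p_D(Q)$ plus a function of $Q$. The closed span of the nuisance scores therefore consists of all centred, square-integrable functions of the form
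$$\xi(Q)+a(Q)\,\partial_q\log p_D(Q),$$
with $\xi$ and $a$ measurable.

Given $Q=q$, functions of $d$ form a three-dimensional space, with inner product weighted by $p(q)$. The functions $1$ and $\partial_q\log p_d$ are linearly independent, because $\partial_q\ell\ne0$. The function $\gamma_d$ is orthogonal to both, because $\sum_dp_d\gamma_d=0$ and $\Gamma_\theta(p(q))\equiv0$. So it spans their orthogonal complement.

Differentiating $\Gamma_\theta(p(q))=0$ in $\theta$ gives
$$\sum_dp_d\gamma_d\,\partial_\theta\log\phi_d=-\dot\Gamma_\theta .$$
The projection of the score for $\theta$ onto the complement is thus $-\dot\Gamma_\theta\gamma_D/\rho_\theta=U$.

An estimator that is asymptotically linear with influence function $I^{-1}U$, where $U$ is the efficient score and $I$ is its nonsingular covariance, is regular along these paths and attains the bound of the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemmas 25.23 and 25.25). $\square$

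**Proof of Proposition 2.7.** For small $\varepsilon$, consider the functions
$$f_d(u)=\phi_1(u)\exp\{\mu_d(u-\varepsilon u^2/2)-\mu_d^2/2+su-tu^2/2\}.$$
At $\varepsilon=s=t=0$ they are the densities $\phi_d$, and $J=W>0$. The Jacobian computed in the proof of Theorem 2.4 and the implicit function theorem give $(s,t)=O(\varepsilon)$ for which the three integrals are equal.

After normalization, the $f_d$ are normal densities with precisions $1+t+\varepsilon\mu_d$. The standardized parameter is therefore at distance of exact order $\varepsilon$ from $\theta$. With prevalences $\lambda$, the log odds in this model are $\ell(u-\varepsilon u^2/2)$.

Take $r=C\sqrt{\log n}$ and $\varepsilon=1/(4r)$. The map $u\mapsto u-\varepsilon u^2/2$ is an increasing diffeomorphism from $(-\infty,1/\varepsilon)$ onto $(-\infty,2r)$. Choose the new transformation so that $Q=u-\varepsilon u^2/2$ whenever $|Q|\le r$, and extend it to an increasing bijection.

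On $|Q|\le r$, the two models have the same class probabilities. In both, the population density of $Q$ there is positive and continuous. We can therefore choose $g_n$, vanishing outside this range, so that $P_n$ is $P$ conditioned on $|Q|\le r$. For large $C$ this gives $\|P_n-P\|_{\rm TV}=o(1/n)$. $\square$
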